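# Linear and Infinite Rigidity Depth in Random Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most probable error and the most probable logical sector of a stabilizer code can disagree even as the noise tends to zero. Zhao and Yan wrote the first error weight at which this happens as $m=\lceil d/2\rceil+r$ and found rigidity depths $r\le2$ in structured families. We determine the onset for almost all $n$-qubit stabilizer codes of fixed rate $0<R<1$ under code-capacity Pauli noise, apart from one critical rate $R_c\approx0.2375$. Below $R_c$, on an open dense set of noise directions, $m/n$ converges to an explicit function and $r$ is linear in $n$. This function has a plateau at $0.1118$ and rises to the full relative distance at $R_c$. Above $R_c$, the depth is infinite for every interior direction. On the biased line $p_X=p_Y$, the transition falls to rates asymptotic to $p_X/(2p_Z)$ at large bias. For depolarizing noise of fixed strength $t\le0.15$, most-probable-error decoding with optimal tie resolution is exactly optimal on every syndrome of almost all codes of rate above $1/(2\lceil3(1-t)/t\rceil-1)$. This bound is asymptotically sharp as $t\to0$.

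## I. Introduction

Errors that differ by a stabilizer pool their probability, and the pool can outweigh a single error that is more probable than any of its members. Maximum-probability (MP) decoding ignores this effect and returns the logical sector of the most probable error. Degenerate maximum-likelihood (MLD) decoding returns the sector of largest total probability. In the statistical mechanics of decoding, the first rule minimizes an energy and the second a free energy [1].

Zhao and Yan [2] asked at which error weight the two rules first separate in the low-noise limit. They proved that this onset $m$ is at least $h=\lceil d/2\rceil$ and called $r=m-h$ the rigidity depth. Their certificates give $r\in\{0,1,2\}$ for surface, concatenated, and bivariate bicycle codes. The revised version of that work notes that $m=\infty$ for exactly depolarizing noise, where all errors of a given weight tie. Iyer and Poulin [3] had observed that degeneracy stops mattering at error rates exponentially small in the block length. These results leave open how large $r$ can be under anisotropic noise, and whether exact agreement can survive at constant noise strength.

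Random stabilizer codes are the natural reference for both questions. They meet the Gilbert–Varshamov bound [4], and they reach the hashing bound because degeneracy is negligible on typical errors [5]. Typicality does not determine the onset, however, since one syndrome among $2^{n-k}$ is enough to fix it.

Rare configurations of this kind are studied in list decoding. Mosheiff et al. [6] characterized the bounded configurations that occur in random linear codes. Jeronimo, Ma, and Shagrithaya [7] developed a threshold theory for random CSS codes in which stabilizer and logical directions carry different costs. We use both ideas. We also adapt the list-size upper bound of Refs. [8,9], the lower-bound construction of Ref. [10], and the classical covering-radius argument for random linear codes [11]. The triple of errors that we optimize is related to list-of-two decoding [12]. The additional tasks here are to control the commutation constraints of the stabilizer ensemble and to show that a configuration decides its entire syndrome.

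We take independent noise $(p_X,p_Y,p_Z)=t(x,y,z)$ with $x,y,z>0$ and $x+y+z=1$. A syndrome *splits* when its sets of MP and MLD winning sectors are disjoint. Following Ref. [2], $m$ is the least minimum weight of a syndrome that splits for all sufficiently small $t$, and $m=\infty$ if there is none.

The code is drawn uniformly from all $[[n,k]]$ stabilizer codes with $k=\lfloor Rn\rfloor$ and fixed $0<R<1$. "With high probability" means with probability tending to one as $n\to\infty$. Logarithms are binary, and

$$H(\omega)=-\omega\log\frac{\omega}{3}-(1-\omega)\log(1-\omega).$$

Two relative weights in $(0,3/4)$ control the problem:

$$H(\delta)=1-R,\qquad H(\delta_S)=1+R. \tag{1}$$

Sec. II gives an obstruction valid for every code. Sec. III determines the onset in random codes, and Sec. IV treats biased noise and constant noise strength. The Supplemental Material contains the formal statements and complete proofs.

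## II. Stabilizer obstruction and the noise spacing

A sector that wins by mass and loses by peak must contain at least two minimum-weight errors. Their product is a stabilizer. Let $d_S$ be the least weight of a nonidentity stabilizer, and let $\rho$ be the largest minimum weight of a syndrome. Every stabilizer code then satisfies

$$m\ge\tfrac12\max(d,d_S),\qquad m=\infty\ \text{ if }\ d_S>2\rho. \tag{2}$$

Two errors need not suffice. The probability ratio of errors of equal weight lies in the group

$$\Gamma=\{x^ay^bz^c:\ a,b,c\in\mathbb Z,\ a+b+c=0\}.$$

Define the *noise spacing* $\lambda=\inf\{\theta\in\Gamma:\theta>1\}$. A sector needs at least $\lambda$ minimum-weight errors to overcome a strictly larger peak.

The spacing equals $1$ when $\Gamma$ is dense, and it is infinite at the depolarizing point. A finite value $\lambda\ge2$ requires $(x/z,y/z)=(\lambda^a,\lambda^b)$ with coprime integers $a,b$. Only finitely many such curves meet any compact subset of the open simplex. The condition $\lambda<2$ therefore holds on an open dense set of full measure. It holds, for example, at the benchmark direction $(0.10,0.46,0.44)$ of Ref. [2].

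## III. Mechanisms of the onset in random codes

### A. The onset law

A split of weight $w$ involves errors $E_1,E_2$ in one sector and $F$ in another. Let $\gamma$ be the fraction of sites where $E_1$ and $E_2$ differ. Let $\nu$ be the fraction where $F$ differs from both. Counting nonidentity letters gives

$$\frac wn\ge\max\Big\{\frac\gamma2,\ \frac{\gamma+\nu}3\Big\}. \tag{3}$$

To occur in a random code, a stabilizer needs entropy $1+R$ per site, and an additional logical operator needs $1-R$ more. We minimize Eq. (3) under these constraints and show that the minimum is attained.

The solution is explicit. With $H_2$ the binary entropy, put

$$
\begin{aligned}
\nu(\gamma,u)&=(1-\gamma)\frac{3u}{1+3u}+\gamma\frac{u}{1+u},\\
J(\gamma,u)&=(1-\gamma)H\Big(\frac{3u}{1+3u}\Big)+\gamma\Big[1+H_2\Big(\frac u{1+u}\Big)\Big].
\end{aligned}\tag{4}
$$

Write $\mathcal Z_0=1+9u_0+6u_0^2$, where $u_0\in(0,1)$ solves

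$$\log\mathcal Z_0-\frac{9u_0+12u_0^2}{\mathcal Z_0}\log u_0=2.$$

Set $\gamma_0=6u_0(1+u_0)/\mathcal Z_0$. Numerically, $u_0\approx0.05161$ and $\gamma_0\approx0.21996$.

Let $R_c\approx0.2375$ be the unique rate at which $\delta_S=2\delta$. There $\delta\approx0.1298$. For $R<R_c$, put $\gamma_R=\max(\gamma_0,\delta_S)$ and define $u_R\in(0,1)$ by $H(\gamma_R)+J(\gamma_R,u_R)=2$. With $\nu_R=\nu(\gamma_R,u_R)$, set

$$\omega_*(R)=\max\Big\{\frac{\gamma_R}2,\ \frac{\gamma_R+\nu_R}3\Big\}. \tag{5}$$

Theorem 7 proves that, for every fixed direction with $\lambda<2$ and every $R<R_c$,

$$\frac mn\to\omega_*(R),\qquad \frac rn\to\omega_*(R)-\frac\delta2>0 \tag{6}$$

in probability. For $R>R_c$, with high probability $m=\infty$ for all interior directions at once.

### B. Plateau, growth, and infinite rigidity

At low rates the binding constraint is the joint entropy of the stabilizer and the logical operator. It equals $(1+R)+(1-R)=2$, so the rate cancels. The onset stays at $\omega_*\approx0.1118$ for $R\le H(\gamma_0)-1\approx0.1087$, although the distance decreases throughout this interval.

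After a narrow crossover ending near $R=0.121$, the lightest stabilizer becomes the bottleneck and $\omega_*=\delta_S/2$. The bound in Eq. (2) is then asymptotically attained. The onset grows until it meets the covering radius $\delta n$ at $R_c$. Beyond that rate, no syndrome is heavy enough to have two minimum-weight errors in one sector.

**Table I.** Limits for directions with $\lambda<2$, evaluated from Eqs. (1) and (5).

| Rate $R$ | $d/n$ | $m/n$ | $r/n$ | Mechanism |
|---|---|---|---|---|
| $\to0$ | 0.189 | 0.112 | 0.017 | joint entropy |
| 0.10 | 0.163 | 0.112 | 0.030 | joint entropy |
| 0.15 | 0.151 | 0.116 | 0.041 | lightest stabilizer |
| 0.20 | 0.139 | 0.124 | 0.055 | lightest stabilizer |
| $\to R_c$ from below | 0.130 | 0.130 | 0.065 | lightest stabilizer |
| $>R_c$ | $\delta$ | $\infty$ | $\infty$ | covering radius |

## IV. Biased noise and finite-noise benchmark

On the biased line $x=y<z$, the spacing is $\lambda=z/x$. Depolarizing noise of fixed strength has an analogous spacing $\lambda=3(1-t)/t$, the probability ratio of consecutive weight shells.

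Theorem 10 covers every low-noise direction with $1<\lambda<\infty$, and also depolarizing noise with fixed $t\le0.15$. With high probability,

$$
\begin{aligned}
&\text{no syndrome splits if}\quad R>\frac1{2\lceil\lambda\rceil-1},\\
&\text{some syndrome splits if}\quad R<\frac1{2\lfloor\lambda\rfloor+1}-2^{-c\lambda}\ \text{ and }\ \lambda\ge\lambda_0.
\end{aligned}\tag{7}
$$

Here $c>0$ and $\lambda_0$ are absolute constants. For large noninteger $\lambda$, the bounds differ by an exponentially small amount, so the transition follows a staircase in the spacing.

The onset law is therefore discontinuous in the noise direction. At $R=0.1$, almost every code has $m=\infty$ on the line $x=y$ once $z>5x$. Arbitrarily close directions with $\lambda=1$ have $m\approx0.112n$. The jump comes from exact ties on the line, which MP is allowed to resolve optimally.

Under depolarizing noise the transition occurs at $R\sim t/6$ as $t\to0$. At $t=0.01$, the failure-rate gap between best-tie MP and MLD is exactly zero for almost every code of rate above $1/593$. This range includes rates approaching the hashing bound $0.903$. For $R>R_c$, Theorem 11 extends exact agreement to almost every sufficiently weak anisotropic channel.

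## V. Discussion and outlook

The depths $0$, $1$, and $2$ reflect the structure of the codes in which they were found. For typical codes of positive rate and directions with $\lambda<2$, the depth is either extensive or infinite. Below $R_c$, the failure-rate gap vanishes to order $(\omega_*+o(1))n$ in $t$, compared with order $h$ for the failure rate itself. Above $R_c$, the gap is identically zero at small $t$.

These codes are not LDPC, so the results do not settle the conjecture of Ref. [2] on sparse constant-rate families. They also give no efficient decoder. We have not treated $R=R_c$, or determined $m/n$ when $\lambda\ge2$ and the onset is finite. It would be interesting to know whether atypical codes on the Gilbert–Varshamov bound can have infinite depth below $R_c$ at a direction with $\lambda<2$.

---

# Supplemental Material

Sec. S1 proves the deterministic obstruction. Secs. S2 and S3 determine which error configurations occur in a random code. Sec. S4 derives the onset law, and Secs. S5 and S6 treat discrete spacing and constant noise.

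## S1. Definitions and the stabilizer obstruction

We write Pauli operators modulo phase additively, as vectors in $V=(\mathbb F_2^2)^n$. The weight is $|E|$, the symplectic form is $\langle\cdot,\cdot\rangle$, and the identity letter is $I=0$. A code is an isotropic subspace $S$ of dimension $n-k$, with normalizer $N=S^\perp$. Syndromes are cosets of $N$, and sectors are cosets of $S$.

After dropping the common factor $(1-t)^n$, an error has probability $\xi^{|E|}\mu(E)$. Here $\xi=t/(1-t)$ and $\mu(E)=x^{n_X}y^{n_Y}z^{n_Z}$, where $(n_X,n_Y,n_Z)$ is the composition of $E$. For a fixed code and direction, both winner sets are constant for small $t$, because they are decided by finitely many polynomial comparisons.

**Lemma 1 (Stabilizer obstruction).** *Let a syndrome have minimum weight $w$. Suppose that, for small $t$, some MLD winner is not an MP winner. Then that sector contains at least $\max(2,\lceil\lambda\rceil)$ errors of weight $w$, and another sector also contains an error of weight $w$. In particular, Eq. (2) holds.*

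*Proof.* Let $\mu_*$ be the largest monomial among the weight-$w$ errors of the syndrome. For small $t$, the MP winners are the sectors attaining $\mu_*$. An MLD winner maximizes the sum of its weight-$w$ monomials, so this sum is at least $\mu_*$. If the sector is not an MP winner, each term is smaller than $\mu_*$, and hence at most $\mu_*/\lambda$. This proves the count.

Differences of these errors give a nonzero stabilizer and a nontrivial logical operator, each of weight at most $2w\le2\rho$. ∎

## S2. Entropy, covering radius, and multiplicity

For subspaces $W\subseteq U$, define the cost

$$\pi(U,W)=(1-R)\dim U+2R\dim W,$$

in analogy with the flag cost of Ref. [7].

**Lemma 2 (Containment probability).** *Let $W\subseteq U\subseteq V$ have fixed dimensions $a\le b$. The event $\{U\subseteq N,\ U\cap S=W\}$ is impossible unless $W\perp U$. If $W\perp U$, its probability is*

$$(1+o(1))\,2^{\binom b2-\binom{b-a}2}\,2^{-(n-k)b-2ka}, \tag{S1}$$

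*uniformly in $U$ and $W$. In all cases,*

$$\Pr[U\subseteq N,\ W\subseteq S]=O(2^{-n\pi(U,W)}). \tag{S2}$$

*Proof.* The first assertion follows from $S\perp N$. Choose a basis of $U$ that begins with a basis of $W$. By Witt's theorem, the symplectic group is transitive on independent tuples with a given Gram matrix. The probability is therefore the fraction of such tuples satisfying the event for one fixed $S$.

In a symplectic space of large dimension $2q$, there are $(1+o(1))2^{2qj-\binom j2}$ independent $j$-tuples with a given alternating Gram matrix. Indeed, the $i$th vector obeys $i-1$ independent affine conditions and must avoid boundedly many vectors.

Apply this count to $b$-tuples in $V$ and to $(b-a)$-tuples in $N/S$. Choosing $a$ independent vectors in $S$ and $b-a$ lifts contributes $(1+o(1))2^{(n-k)b}$. The ratio is Eq. (S1). Summing over the possible intersections $U\cap S\supseteq W$ gives Eq. (S2). ∎

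For a collection of vectors, let $\operatorname{Ent}$ be the Shannon entropy of their letters at a uniformly random site. A collection and its span have the same entropy. A vector of weight at most $\omega n$, with $\omega\le3/4$, has entropy at most $H(\omega)$.

The *type* of a tuple of vectors is the distribution of its column of letters at a random site. For tuples of bounded length there are polynomially many types, and each type class has $2^{n\operatorname{Ent}+O(\log n)}$ members.

**Lemma 3 (Entropy obstruction).** *Fix $b$ and $\epsilon>0$. With high probability, every $U\subseteq N$ with $\dim U\le b$ satisfies*

$$\operatorname{Ent}(U)\ge\pi(U,U\cap S)-\epsilon.$$

*Moreover, $d_S\ge(\delta_S-\epsilon)n$ and $|d/n-\delta|\le\epsilon$ with high probability.*

*Proof.* Take a union bound over the types of a basis, using Eq. (S2). One-dimensional subspaces give the lower bounds on $d_S$ and $d$.

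By Lemma 2, a nonzero vector lies in $N$ with probability $(1+o(1))2^{k-n}$. Two distinct nonzero vectors do so with probability $(1+o(1))4^{k-n}$. Chebyshev's inequality therefore gives a nonzero element of $N$ of weight at most $(\delta+\epsilon)n$. For small $\epsilon$, it is too light to lie in $S$. ∎

**Lemma 4 (Covering radius).** *For every $\epsilon>0$, with high probability $\rho\le(\delta+\epsilon)n$.*

*Proof.* Let $\mathcal B$ be the ball of radius $(\delta+\epsilon)n$. For some $c>0$ and large $n$, we have $|\mathcal B|\ge2^{n-k+2cn}$. Fix an integer $j>1/c$.

Draw a uniform isotropic subspace $S_0$ of dimension $n-k+j$, and let $G=V/S_0^\perp$ be its dual space. Draw independent uniform $v_1,\ldots,v_j\in G$, and let $S$ be their annihilator in $S_0$. The $v_i$ are linearly independent with high probability. Conditioned on that event, $S$ has the required distribution and $N/S_0^\perp$ is their span.

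A nonzero vector lies in $S_0^\perp$ with probability at most $1/|G|$. If $n_s$ counts the points of $\mathcal B$ with image $s\in G$, it follows that

$$\mathbb E\sum_{s\in G}\big(n_s-|\mathcal B|/|G|\big)^2\le|\mathcal B|.$$

The expected fraction of $s$ with $n_s=0$ is thus at most $|G|/|\mathcal B|$. With high probability this fraction is at most $2^{-cn}$.

Given such an $S_0$, the probability that some $s$ has $n_{s+v_i}=0$ for all $i$ is at most $|G|2^{-cjn}=o(1)$. Hence every coset of $N$ meets $\mathcal B$. ∎

The next lemma is a stabilizer version of the Li–Wootters bound [9]. We replace their potential function by an entropy induction, which lets us apply Lemma 3 directly.

**Lemma 5 (Bounded multiplicity).** *Let $0<\omega<\delta_S$, and let the integer $\ell$ satisfy $\ell[1+R-H(\omega)]>1+R$. With high probability, every sector contains fewer than $\ell$ errors of weight at most $\omega n$.*

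*Proof.* Choose $\kappa$ with $H(\omega)<\kappa<1+R$ and $\ell[\kappa-H(\omega)]>\kappa$. By Lemma 3, we may assume $\operatorname{Ent}(W)\ge\kappa\dim W$ for every $W\subseteq S$ of dimension at most $\ell$.

Let $A$ be a nonempty set of at most $\ell$ such errors in one sector. Let $W_A\subseteq S$ be the span of their differences, and put

$$D(A)=\operatorname{Ent}(A)-\kappa(\dim W_A+1).$$

We claim that $D(A)\le-|A|[\kappa-H(\omega)]$. This holds for singletons.

For $|A|\ge2$, choose a binary linear functional that is nonconstant on $A$. It partitions $A$ into nonempty sets $A_0,A_1$. With $W'=W_{A_0}\cap W_{A_1}$,

$$\dim W_A+1=(\dim W_{A_0}+1)+(\dim W_{A_1}+1)-\dim W'.$$

The letters of $W'$ are determined by those of $A_0$, and also by those of $A_1$. Therefore

$$\operatorname{Ent}(A)\le\operatorname{Ent}(A_0)+\operatorname{Ent}(A_1)-\operatorname{Ent}(W').$$

Since $\operatorname{Ent}(W')\ge\kappa\dim W'$, we obtain $D(A)\le D(A_0)+D(A_1)$. The claim follows by induction.

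On the other hand, $\operatorname{Ent}(A)\ge\operatorname{Ent}(W_A)$ gives $D(A)\ge-\kappa$. The two bounds exclude $|A|=\ell$. ∎

## S3. Isolated witnesses

Let $P_\omega=(1-\omega,\omega/3,\omega/3,\omega/3)$ be the depolarizing law on letters. Its entropy is $H(\omega)$.

For symbols $E_1,\ldots,E_\ell,F$, let $\mathcal U$ be the $\ell$-dimensional binary space of formal sums with an even number of terms. Let $\mathcal W\subset\mathcal U$ be the hyperplane of sums that omit $F$. A joint law $Q$ of the $\ell+1$ letters assigns an entropy $\operatorname{Ent}_Q$ to each subspace of $\mathcal U$.

**Proposition 6 (Witness criterion).** *Fix $\ell\ge2$ and $\mathbf a\in\mathbb Z^3$. Suppose that $Q$ has the following properties.*

1. *Every marginal is $P_\omega$ with $0<\omega<\delta$, and the all-identity column has positive probability.*
2. *Every sum of an odd number, at least three, of the letters is nonidentity with probability greater than $\omega$.*
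3. *Every nonzero subspace $\mathcal U'\subseteq\mathcal U$ satisfies $\operatorname{Ent}_Q(\mathcal U')>\pi(\mathcal U',\mathcal U'\cap\mathcal W)$.*

*Then there is $\epsilon>0$ such that, with high probability, some syndrome has exactly $\ell+1$ errors of weight at most $(\omega+\epsilon)n$. Of these, $E_1,\ldots,E_\ell$ share a sector and a composition, and have weight $\omega n+O(1)$. The remaining error $F$ lies in another sector, and its composition is that of $E_1$ plus $\mathbf a$.*

*Proof.* *Step 1: fix a commuting type.* Round $nQ$ so that every nonidentity column occurs an even number of times, and fill the remaining sites with the all-identity column. The resulting errors commute pairwise. Their compositions are within $O(1)$ of one another.

Now replace boundedly many all-identity columns by columns with a single nonidentity entry, so as to reach the prescribed compositions. This changes no commutator. Call the resulting type $\tau$. It converges to $Q$.

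Let $\mathcal T$ be the type class of the tuples

$$\mathbf e=(E_1+E_2,\ldots,E_1+E_\ell,E_1+F)$$

arising from $\tau$. By property 3, their entries are linearly independent for large $n$. Let $U$ be their span, and let $W$ be the span of the first $\ell-1$ entries.

Call $\mathbf e$ *present* if $U\subseteq N$ and $U\cap S=W$. Lemma 2 gives its probability as

$$p=(1+o(1))\,2^{\binom\ell2}\,2^{-(n-k)\ell-2k(\ell-1)}.$$

Let $\mathcal N$ count the present tuples, so that $\mathbb E\mathcal N=|\mathcal T|p$. We estimate its second moment by considering pairs $\mathbf e,\mathbf e'$.

*Step 2: pairs with intersecting spans.* Suppose $U_0=U\cap U'\ne0$. Both tuples can be present only if $U_0\cap W=U_0\cap W'$. Call this space $W_0$; it equals $W\cap W'$. Applying Eq. (S2) to $U+U'$ and $W+W'$ bounds the joint probability by $O(p^22^{n\pi(U_0,W_0)})$.

For fixed $\mathbf e$, there are boundedly many ways to choose $U_0$ and to express a basis of it in terms of $\mathbf e'$. Fixed linear combinations of a uniform $\mathbf e'\in\mathcal T$ are uniform on a type class. Each choice therefore accounts for a fraction at most $2^{-n\operatorname{Ent}(U_0)+O(\log n)}$ of $\mathcal T$. By property 3, these pairs contribute $o((\mathbb E\mathcal N)^2)$.

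*Step 3: pairs with independent spans.* Suppose $U\cap U'=0$. Joint presence requires $\langle e_i,e'_j\rangle=0$ for all $(i,j)\ne(\ell,\ell)$. If these $\ell^2-1$ conditions hold, Lemma 2 with $b=2\ell$ and $a=2\ell-2$ gives joint probability $(1+o(1))2^{\ell^2-1}p^2$. Larger intersections with $S$ contribute only a relative $O(4^{-k})$.

It remains to show that these symplectic products are asymptotically uniform for independent uniform $\mathbf e,\mathbf e'\in\mathcal T$. A nontrivial linear combination of them has the form $\sum_{i=1}^q\langle f_i,f'_i\rangle$. Here $q$ is the rank of its coefficient matrix, and the $f_i$ and $f'_i$ are linearly independent combinations of $\mathbf e$ and $\mathbf e'$, respectively.

The tuples $(f_i)$ and $(f'_i)$ are uniform on type classes $\mathcal T_1,\mathcal T_2\subset V^q$. Orthogonality of characters and the Cauchy–Schwarz inequality (Lindsey's lemma) give

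$$\Big|\mathbb E(-1)^{\sum_i\langle f_i,f_i'\rangle}\Big|\le\Big(\frac{4^{nq}}{|\mathcal T_1||\mathcal T_2|}\Big)^{1/2}.$$

If $q\ge2$, property 3 shows that each class has limiting entropy greater than $q(1+R)-2R\ge q$. If $q=1$, the $(\ell,\ell)$ coefficient vanishes, so $f_1\in W$ or $f_1'\in W'$. The two limiting entropies then sum to more than $(1+R)+(1-R)=2$. In either case the bias is exponentially small.

The $\ell^2-1$ conditions thus hold for a fraction $2^{1-\ell^2}+o(1)$ of all pairs. Together with Step 2, this gives $\mathbb E\mathcal N^2\le(1+o(1))(\mathbb E\mathcal N)^2$. Hence $\mathcal N\ge\mathbb E\mathcal N/2$ with high probability.

*Step 4: exclude other light errors.* For each $\mathbf e\in\mathcal T$, fix, independently of $S$, an $E_1$ that completes it to type $\tau$. The elements of $E_1+U$ are the odd sums of the $\ell+1$ errors. By property 2, we can choose $\epsilon$ with $\omega+\epsilon<\delta$ so that only the original errors among these sums have weight at most $(\omega+\epsilon)n$.

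Any further error $G$ of such weight with the same syndrome satisfies $E_1+G\in N\setminus U$. By Eq. (S2), the probability that $\mathbf e$ is present and some such $G$ exists is

$$O\big(p\,2^{n[H(\omega+\epsilon)-(1-R)]}\big)=o(p).$$

By Markov's inequality, with high probability this happens for fewer than $\mathbb E\mathcal N/2$ tuples. Any other present tuple supplies the required syndrome. ∎

## S4. Exact onset and the critical rate

**Theorem 7 (Onset law).**

*(a) If $R>R_c$, then with high probability, for every interior direction and all sufficiently small $t$, every MLD winner is an MP winner on every syndrome. In particular, $m=\infty$.*

*(b) If $0<R<R_c$ and the fixed direction has $\lambda<2$, then Eq. (6) holds. The order of vanishing in $t$ of the failure-rate gap between best-tie MP and MLD, divided by $n$, also converges to $\omega_*(R)$ in probability.*

*Proof.* For $R>R_c$ we have $\delta_S>2\delta$. Lemmas 3 and 4 give $d_S>2\rho$ with high probability, and Lemma 1 proves (a). From now on let $R<R_c$.

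*Step 1: the extremal law.* Consider the law on pairs of letters

$$Q_{u,v}(g,L)=\frac{v^{[g\ne I]}\,u^{[L\notin\{I,g\}]}}{\mathcal Z},\qquad \mathcal Z=1+3u+6v(1+u).$$

Its parameters $\gamma=\Pr[g\ne I]$ and $\nu=\Pr[L\notin\{I,g\}]$ are

$$\gamma=\frac{6v(1+u)}{\mathcal Z},\qquad \nu=\frac{3u(1+2v)}{\mathcal Z}.$$

We may use $(\gamma,u)$ in place of $(u,v)$. Then $\nu=\nu(\gamma,u)$ and the entropy is $H(\gamma)+J(\gamma,u)$, with the functions of Eq. (4). Both increase strictly with $u\in(0,1]$.

The entropy of $Q_{u,u}$ increases from $0$ to $4$ on this interval and equals $2$ at $u_0$. At that point the parameters $(\gamma_0,\nu_0)$ satisfy $\nu_0>\gamma_0/2$.

The numerical values in Sec. III give $\gamma_R<2\delta$ and $\gamma_R<0.26$. Since $H(0.26)+0.26<2$, the root $u_R\in(0,1)$ exists and is unique. Let $v_R$ be the corresponding value of $v$.

Suppose that $Q_{u,v}$ has entropy $2$ and parameters $(\gamma,\nu)$. Nonnegativity of relative entropy shows that any law with parameters $(\gamma',\nu')$ satisfies

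$$\operatorname{Ent}(g,L)-2\le(\gamma'+\nu'-\gamma-\nu)\log\frac1u-(\gamma'-\gamma)\log\frac vu. \tag{S3}$$

We need two consequences. The first is $v_R\ge u_R$, which is an equality if $\gamma_R=\gamma_0$. If $\gamma_R>\gamma_0$, apply Eq. (S3) to $Q_{u_R,v_R}$ with reference $Q_{u_0,u_0}$. This gives $\gamma_R+\nu_R\ge\gamma_0+\nu_0$. Exchanging the two laws then gives $(\gamma_R-\gamma_0)\log(v_R/u_R)\ge0$.

The second is $\omega_*<\delta$. Take $g\sim P_{\gamma_R}$. Given $g$, let $L$ be uniform outside $\{I,g\}$ with probability $\delta$, and uniform in that set otherwise. Since $\delta\log3<1$, this law has entropy at least $H(\gamma_R)+H(\delta)\ge2$. Eq. (S3) gives $\nu_R\le\delta$. Together with $\gamma_R<2\delta$, this proves $\omega_*<\delta$.

*Step 2: exclude lighter splits.* Given a split of weight $w$, take $E_1,E_2,F$ from Lemma 1. Put $g=E_1+E_2\in S$ and $L=E_1+F\in N\setminus S$. Let $(\gamma',\nu')$ be the parameters of their type.

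At each site, the number of distinct letters among $E_1,E_2,F$ is $1+[g\ne I]+[L\notin\{I,g\}]$. At most one of these distinct letters is $I$. Hence

$$3w\ge(\gamma'+\nu')n,\qquad 2w\ge\gamma'n.$$

Lemma 3 gives $\gamma'\ge\delta_S-o(1)$ and $\operatorname{Ent}(g,L)\ge2-o(1)$, simultaneously for all splits.

If $\gamma_R=\delta_S$, then Eq. (S3) and $v_R\ge u_R$ give $\gamma'+\nu'\ge\gamma_R+\nu_R-o(1)$. Both terms in Eq. (5) therefore bound $w/n$ from below, up to $o(1)$. If $\gamma_R=\gamma_0$, the last term of Eq. (S3) vanishes. The same inequality for $\gamma'+\nu'$ follows, and in this case $\omega_*=(\gamma_0+\nu_0)/3$. Thus $m/n\ge\omega_*-o(1)$.

*Step 3: choose a law above the threshold.* Put $\bar\nu=\max(\nu_R,\gamma_R/2)$, so that $\omega_*=(\gamma_R+\bar\nu)/3$. Choose $u>u_R$ with $\nu(\gamma_R,u)$ slightly larger than $\bar\nu$. Then choose $\gamma>\gamma_R$ sufficiently close to $\gamma_R$. The law with parameters $(\gamma,u)$ satisfies

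$$\operatorname{Ent}(g)>1+R,\qquad\operatorname{Ent}(g,L)>2,\qquad\nu>\gamma/2.$$

The number $\omega=(\gamma+\nu)/3$ is less than $\delta$ and arbitrarily close to $\omega_*$.

Both $L$ and $L+g$ have entropy greater than $1-R$. If $\gamma_R=\delta_S$, their entropies are at least $J(\gamma,u)>J(\gamma_R,u_R)=1-R$. If $\gamma_R=\gamma_0$, the law is close to $Q_{u_0,u_0}$. Under that law $g$, $L$, and $L+g$ all have entropy $H(\gamma_0)>1$. This verifies property 3 of Proposition 6 for $\ell=2$.

*Step 4: balance the three weights.* We must choose $E_1$, with $E_2=E_1+g$ and $F=E_1+L$. Put

$$\alpha=\Pr[g=I,\ L\ne I],\qquad\beta=\nu-\alpha,\qquad\chi=\frac{2\nu-\gamma}3>0.$$

The three letters are distinct with probability $\beta$. We check that $\chi<\beta$, or equivalently $2\alpha<\gamma+\beta$. If $\nu_R\le\gamma_R/2$, then $\chi$ is arbitrarily small while $\beta$ is bounded away from zero. Otherwise the law is close to $Q_{u_R,v_R}$, where

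$$2\alpha=\frac{6u_R}{\mathcal Z}<\frac{6v_R(1+2u_R)}{\mathcal Z}=\gamma+\beta.$$

When two of the letters coincide, choose $E_1$ so that the repeated letter is $I$. When all three are distinct, make $F=I$ with conditional probability $\chi/\beta$. In the remaining case, make $E_1=I$ or $E_2=I$ with equal probability. Then

$$\Pr[E_1\ne I]=\Pr[E_2\ne I]=\frac{\gamma+\chi}2=\omega,\qquad\Pr[F\ne I]=\nu-\chi=\omega.$$

The construction is symmetric in $X,Y,Z$, so property 1 holds. The sum $E_1+E_2+F$ is nonidentity whenever $(g,L)\ne(I,I)$. This has probability $\gamma+\alpha>\omega$, so property 2 holds.

*Step 5: produce the split.* Since $\lambda<2$, there is an integer vector $\mathbf a=(a_X,a_Y,a_Z)$ with sum zero and

$$1<\theta=x^{a_X}y^{a_Y}z^{a_Z}<2.$$

Proposition 6 gives a syndrome of weight $\omega n+O(1)$ whose minimum-weight errors are exactly $E_1,E_2,F$. Their monomials are $\mu,\mu,\theta\mu$. For small $t$, MP selects only the sector of $F$, while MLD selects only that of $E_1,E_2$.

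Letting $\omega$ approach $\omega_*$ proves $m/n\to\omega_*$. Lemma 3 gives the limit of $r/n$. It is positive because $\omega_*\ge\delta_S/2>\delta/2$.

Finally, only split syndromes contribute to the failure-rate gap. Each contribution is nonnegative and $O(t^m)$. The witness contributes a positive leading term of order $\omega n+O(1)$ in $t$, which proves the last assertion. ∎

## S5. Discrete spacing and constant depolarizing noise

Under depolarizing noise, an error has normalized probability $\lambda^{-|E|}$, with $\lambda=3(1-t)/t$. At constant $t$ we must control all heavier shells.

**Lemma 8 (Uniform tail bound).** *Fix $0<t\le0.15$ and $0<\omega<\delta_S$. With high probability, every sector satisfies*

$$\sum_{|E|>\omega n}\lambda^{-|E|}=O(\lambda^{-\omega n}),$$

*with a constant independent of the sector and of $n$.*

*Proof.* Since $H(0.18)<1$, we can choose $\omega'$ with $\max(\omega,0.18)<\omega'<\delta_S$. Put $w_0=\lfloor\omega'n\rfloor$. By Lemma 5, there is a constant $\ell$ such that every sector has at most $\ell$ errors of weight at most $w_0$. Those appearing in the sum contribute at most $\ell\lambda^{-\omega n}$.

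Suppose a sector has $A_j$ errors of weight $w_0+j$. Each such error $E$ has $\binom{w_0+j}j$ restrictions $C$ to $j$ sites of its support. For each of the $3^j\binom nj$ possible $C$, the corresponding errors $E+C$ have weight $w_0$ and lie in one sector. Double counting gives

$$A_j\le\ell\,3^j\binom nj\Big/\binom{w_0+j}j\le\ell\,(3n/w_0)^j.$$

Since $3/\lambda=t/(1-t)<0.177$, the sum of $A_j\lambda^{-w_0-j}$ is bounded by a convergent geometric series times $\lambda^{-w_0}$. ∎

For the converse we take independent letters, as in the list-decoding lower bound of Ref. [10].

**Lemma 9 (Entropy excess).** *Let $R\le1/3$, and let $E_1,\ldots,E_\ell$ be independent letters with law $P_\delta$. For a subspace $\mathcal W'\subseteq\mathcal W$ of dimension $a\ge1$, put $\Xi=\operatorname{Ent}(\mathcal W')-aH(\delta)$. There are absolute constants $C,c>0$ such that*

$$\Xi\ge\tfrac18,\qquad\Xi\ge H(\delta)-C2^{-ca}.$$

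*Proof.* Here $0.1<\delta<0.19$. Row reduction gives a basis $\Lambda_j=E_{p_j}+D_j$, where the pivots $p_j$ are distinct and each $D_j$ is a sum of nonpivot letters. Each $D_j$ is a nonempty sum, because $\Lambda_j$ has an even number of terms. Conditioned on the nonpivot letters, the basis has entropy $aH(\delta)$. Thus $\Xi$ is the mutual information between the basis and those letters.

Let $q\ge1$ be the rank of the forms $D_j$, and select $q$ indices at which they are independent. Each pivot letter can be generated as a uniform letter with probability $4\delta/3$, and as $I$ otherwise.

Condition on which selected pivots are uniform. Each such pivot contributes two bits. The other selected $\Lambda_j$ equal linearly independent forms $D_j$. Any $i$ independent forms have joint entropy at least $iH(\delta)$, as one sees by conditioning on all letters outside an invertible set of $i$ columns. Averaging gives

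$$\Xi\ge q\,\frac{4\delta}3\,[2-H(\delta)]\ge\frac q8.$$

This proves the first bound, and also the second when $q\ge8$.

If $q\le7$, one form $D$ occurs at least $a/127$ times. The corresponding $\Lambda_j$ are independent noisy copies of $D$, each correct with probability greater than $0.8$. Majority vote recovers $D$ with error probability exponentially small in $a$. Fano's inequality gives $\Xi\ge\operatorname{Ent}(D)-C2^{-ca}$, and $\operatorname{Ent}(D)\ge H(\delta)$. ∎

**Theorem 10 (Spacing staircase).** *Consider either the low-noise limit along a fixed direction with $1<\lambda<\infty$, or depolarizing noise of fixed strength $0<t\le0.15$ with $\lambda=3(1-t)/t$.*

*(a) If $R>1/(2\lceil\lambda\rceil-1)$, then with high probability every MLD winner is an MP winner on every syndrome.*

*(b) Put $\ell=\lfloor\lambda\rfloor+1$. With high probability some syndrome splits if $0<R<1/[16(\ell-1)]$. The same holds if*

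$$\ell\ge\ell_0\quad\text{and}\quad 0<R<\frac1{2\ell-1}-2^{-c\ell},$$

*where $c>0$ and $\ell_0$ are absolute constants.*

*Proof.* (a) The hypothesis says that $\lceil\lambda\rceil[1+R-H(\delta)]>1+R$. For small $\epsilon$, Lemmas 4 and 5 therefore give two facts. Every syndrome has minimum weight $w\le(\delta+\epsilon)n$. Every sector has at most $\lceil\lambda\rceil-1$ errors of weight at most $(\delta+2\epsilon)n$.

In the low-noise limit, Lemma 1 finishes the proof. At fixed depolarizing strength, a sector that is not an MP winner has no error of weight $w$. By Lemma 8, its mass is at most

$$(\lceil\lambda\rceil-1)\lambda^{-w-1}+O(\lambda^{-(\delta+2\epsilon)n}).$$

Since $\lceil\lambda\rceil-1<\lambda$, this is smaller than $\lambda^{-w}$ for large $n$. Every MP winner has mass at least $\lambda^{-w}$.

(b) Let $E_1,\ldots,E_\ell,F$ be independent with law $P_\omega$, where $\omega$ is slightly smaller than $\delta$. Property 1 of Proposition 6 is immediate. A sum of $j$ of these letters is depolarizing with strength $\frac34[1-(1-4\omega/3)^j]$, which gives property 2. By continuity, it suffices to verify the strict inequalities of property 3 at $\omega=\delta$.

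For $\mathcal W'\subseteq\mathcal W$ of dimension $1\le a\le\ell-1$, the requirement is $\Xi>2Ra$. If $R<1/[16(\ell-1)]$, it follows from $\Xi\ge1/8$.

For the second hypothesis, fix $a_0$ with $C2^{-ca_0}<1/2$. When $\ell$ is large, $\Xi\ge1/8$ handles all $a<a_0$. For the remaining values, Lemma 9 gives

$$\Xi-2Ra\ge1-C2^{-ca}-(2a+1)R.$$

The right side is concave in $a$. For large $\ell$, it is positive at $a=a_0$. At $a=\ell-1$, it exceeds $(2\ell-1)2^{-c\ell}-C2^{-c(\ell-1)}$, which is also positive for large $\ell$. It is therefore positive throughout the interval.

Now suppose $\mathcal U'\not\subseteq\mathcal W$, and put $\mathcal W'=\mathcal U'\cap\mathcal W$. The independent letter $F$ gives

$$\operatorname{Ent}(\mathcal U')\ge\operatorname{Ent}(\mathcal W')+1-R.$$

This suffices when $\mathcal W'\ne0$. When $\mathcal W'=0$, the space $\mathcal U'$ is spanned by a sum of at least two letters, whose entropy exceeds $H(\delta)=1-R$. Property 3 follows.

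In the low-noise limit, the group $\Gamma$ is discrete, so $\lambda\in\Gamma$. Choose $\mathbf a$ with sum zero and monomial ratio $\lambda$. Proposition 6 gives one error of monomial $\lambda\mu$ competing with $\ell$ errors of monomial $\mu$. Since $\ell>\lambda$, the syndrome splits.

At fixed depolarizing strength, choose $\mathbf a=(-1,0,0)$. Then $F$ is the unique lightest error, of some weight $w$. By isolation and Lemma 8, its sector has mass $(1+o(1))\lambda^{-w}$. The sector of the $E_i$ has mass at least $\ell\lambda^{-w-1}$, which is larger. This syndrome also splits. ∎

## S6. Exact agreement at constant anisotropic noise

**Theorem 11.** *Fix $R>R_c$ and $\mu_0>0$. There is $t_0>0$ with the following property. For Lebesgue-almost every Pauli channel with $t<t_0$ and $\min(x,y,z)\ge\mu_0$, with high probability every MLD winner is an MP winner on every syndrome.*

*Proof.* Choose $\epsilon>0$ with $\delta+2\epsilon<\delta_S/2$. With high probability, $\rho\le(\delta+\epsilon)n$, and each sector has at most one error of weight at most $(\delta+2\epsilon)n$.

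Assume $\xi\le1$. The largest error probability $T_*$ in any syndrome is at least $(\xi\mu_0)^{(\delta+\epsilon)n}$. The monomials of weight $j$ sum to $\binom nj$, so all errors heavier than $(\delta+2\epsilon)n$ together contribute at most $2^n\xi^{(\delta+2\epsilon)n}$. For sufficiently small $t_0$, this is at most $2^{-n}T_*$. The mass of each sector therefore exceeds its peak by at most $2^{-n}T_*$.

Let $\mathbf b=(\log\xi x,\log\xi y,\log\xi z)$, which is a smooth system of coordinates on the interior channels. For nonzero $\mathbf a\in\mathbb Z^3$, the inequality $|\mathbf a\cdot\mathbf b|<\|\mathbf a\|_\infty^{-4}$ cuts out measure $O(\|\mathbf a\|_\infty^{-5})$ in any bounded box. These measures are summable.

By the Borel–Cantelli lemma, almost every channel has a constant $C'>0$ such that unequal error probabilities differ by a relative amount at least $C'n^{-4}$. A sector that is not an MP winner then has mass at most

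$$(1-C'n^{-4}+2^{-n})\,T_*<T_*$$

for large $n$. It cannot be an MLD winner. ∎
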